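\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{Def}{Definition}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\EOL}{\textsc{End-of-Line}}

\begin{document}
\title{The Running Time of Weak Calibration:\\ Faces, not Vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weak calibration on a triangulation of the simplex takes a number of rounds
polynomial in the number of vertices. We ask whether the same is true of the
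running time. With polynomially many vertices, it is true exactly when $PPAD$
is solvable in polynomial time. On the standard triangulation with $d$ outcomes
and grid size $1/k$, we show that the time needed for an inverse polynomial rate
is $(k+1)^{\Theta(d)}$, polynomially related to the number of \emph{faces},
provided that \EOL{} on $n$ gates takes time $2^{\Omega(n)}$. At any fixed
precision this means $2^{O(d)}$ rounds but $d^{\Theta(d)}$ time.
\end{abstract}

\section{Introduction}

A forecaster who announces a 70\% chance of rain on many days should see rain
on about 70\% of them. This requirement is called \emph{calibration}
\cite{Daw82}. Against arbitrary weather it can be met by randomizing
\cite{FV98}, and a deterministic forecaster can meet a continuous version of
it, \emph{weak calibration} \cite{KF08}. Here one triangulates the simplex of
forecasts and keeps an account of the errors at each of the $N$ vertices.

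Hazan and Kakade \cite{HK12} showed that, with $d$ outcomes and cells of
diameter $\eps$, the rate $\eps^c$ cannot be attained in time $\poly(d,1/\eps)$
unless $PPAD\subseteq RP$. Their reduction needs $\eps<1/d^3$, so $N$ is
exponentially large. Much has since been learned about the number of
\emph{rounds} needed in high dimension \cite{Pen25,FGMS25,FM26,Tan26}. In
particular, calibration to inverse polynomial accuracy takes superpolynomially
many rounds, however much computation is available \cite{Pen25,FGMS25}. An
algorithm that must play many rounds is necessarily slow. So it is no longer
clear whether computation is a separate obstacle to weak calibration.

The number of rounds needed for rate $\eta$ is always at most
$\poly(N,1/\eta)$. We therefore ask: \emph{can the running time be
$\poly(N,1/\eta)$ as well?} Such a forecaster has ample time to read all of her
accounts in every round. Neither \cite{HK12} nor any lower bound on rounds
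rules her out, and we have not seen the question considered. Our main result,
Theorem~\ref{thm:main}, leads to the following answer.

\begin{Cor}\label{cor:intro}
There is an absolute constant $C$ for which the following hold.
\begin{enumerate}
\item[(a)] Fix any explicit family of triangulations with $N\le\poly(d)$, for
example the undivided simplex. Every rate $\eta$ can be attained in time
$\poly(d,1/\eta)$ if and only if $PPAD=FP$.
\item[(b)] Suppose \EOL{} on $n$ gates takes time $2^{\Omega(n)}$. On the
standard triangulation with grid size $1/k$, the time needed for rate
$(dk)^{-C}$ is $(k+1)^{\Theta(d)}$. Time $\poly(N,1/\eta)$ is possible when
$k\ge d^{1+\Omega(1)}$ and impossible when $k\le d^{1+o(1)}$. At any fixed
precision, $2^{O(d)}$ rounds suffice for this rate, but the time needed is
$d^{\Theta(d)}$.
\item[(c)] Suppose only that \EOL{} takes time $2^{n/\polylog n}$, and fix
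$\eps\le1/4$. There is an explicit family at precision $\eps$, with
$N=2^{\Theta(d)}$, on which rate $N^{-C}$ takes time $N^{(\log N)^{1-o(1)}}$.
Time $N^{O(\log N)}$ suffices on every explicit family at this precision.
\end{enumerate}
\end{Cor}

The terms are defined in Sections~\ref{sec:cal} and~\ref{sec:eol}. In (b),
$k=k(d)$ is any function computable in time $\poly(d,k)$. The standard
triangulation has $(k+1)^{\Theta(d)}$ faces, so (b) says that searching through
all of them is optimal up to a polynomial. The regime of \cite{HK12} falls on
the side of the threshold where time \emph{is} polynomial in $N$.

The connection between deterministic calibration and fixed points is due to
\cite{KF08}, and was developed in \cite{HK12,FH21}. Black-box equivalences of
the kind we use are known for regret minimization \cite{HK07} and for
randomized multicalibration \cite{FP26}. Part (a) could also be deduced from
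such an equivalence and the hardness of two-player Nash equilibria
\cite{CDT09}. The substance is in (b) and (c). The reductions from \EOL{} in
\cite{Rub18,Ope26} produce $n\polylog n$ variables, whereas the whole
difference between $2^{O(d)}$ and $d^{\Theta(d)}$ is one logarithm in the
exponent. Our reduction uses only $O(1+n/\log(k+1))$ outcomes.

\section{Calibration}\label{sec:cal}

We write $\|\cdot\|$ for the $\ell_1$ norm, $x_+$ for $\max\{x,0\}$, and
$\clip_I(x)$ for the point of the interval $I$ nearest to $x$, with $I=[0,1]$
by default. Logarithms are to base $2$. In round $t$, a deterministic
forecaster announces a point $p_t$ of the probability simplex $\Delta_d$ and
then sees an outcome $X_t\in\{e_1,\dots,e_d\}$.

\vspace*{0.1in}\noindent{\bf Weak Calibration:\/}
Fix a triangulation of $\Delta_d$ with vertex set $V$, and let $N=|V|$. Its
simplices are called \emph{faces}, and those of full dimension \emph{cells}. It
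is at \emph{precision} $\eps$ if all cells have diameter below $\eps$. For
$v\in V$, the test function $\omega_v$ is affine on each cell, equal to $1$ at
$v$, and equal to $0$ at the other vertices.

\begin{Def}[\cite{HK12}]
The weak calibration rate is
\[
C_T=\frac1T\sum_{v\in V}\Big\|\sum_{t=1}^T\omega_v(p_t)(p_t-X_t)\Big\|.
\]
\end{Def}

A forecaster \emph{attains rate $\eta$ in time $\tau$} if she chooses a horizon
$T$ and, on every outcome sequence, achieves $C_T\le\eta$ using at most $\tau$
bit operations over all rounds together.

A \emph{test field} is a map $G=\sum_v\omega_vg_v$ with all $g_v\in[-1,1]^d$.
Equivalently, it is a map $\Delta_d\to[-1,1]^d$ that is affine on each cell. By
the duality of $\ell_1$ and $\ell_\infty$,
\begin{equation}\label{eq:dual}
C_T=\max_G\frac1T\sum_{t=1}^T\ip{G(p_t)}{X_t-p_t}.
\end{equation}
The \emph{gap} of a point $p$ is
\[
\gap_G(p)=\max_{q\in\Delta_d}\ip{G(p)}{q-p}=\max_iG_i(p)-\ip{G(p)}{p}.
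\]

\vspace*{0.1in}\noindent{\bf Triangulations:\/}
A family of triangulations is \emph{explicit} if the vertices are rational and
can be listed in time $\poly(N)$, and the weights $\omega_v(p)$ can be computed
in time polynomial in $N$ and the bit length of $p$.

Let $s_i=s_i(p)=p_1+\dots+p_i$, with $s_0=0$. The \emph{standard triangulation}
$\T_{d,k}$ is obtained by cutting $\Delta_d$ along all the hyperplanes
\begin{equation}\label{eq:cuts}
s_i-s_j=r/k,\qquad 0\le j<i<d,\quad r\in\Z.
\end{equation}
This is the Freudenthal, or edgewise, subdivision \cite{EG00}. Its vertices are
the $N=\binom{k+d-1}{d-1}$ points of $\Delta_d\cap\frac1k\Z^d$. It has
$k^{d-1}$ cells, which can be listed in time $(k+1)^{O(d)}$. The weight
$\omega_v(p)$ is the probability, for $\zeta$ uniform in $[0,1)$, that
$ks_i(v)=\lfloor ks_i(p)+\zeta\rfloor$ for all $i$. Thus the family is
explicit, and cells have diameter at most $d/k$. For precision $\eps$ we take
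$k=\lceil 2d/\eps\rceil$. The undivided simplex is $\T_{d,1}$.

For part (c) we use a refinement $\T'_{d,k}$, defined for odd $d=2m+1$. The
corner $\{s_{d-1}\le1/k\}$ is a cell of $\T_{d,k}$, with vertices $e_d$ and
$v_i=(1-\frac1k)e_d+\frac1ke_i$ for $i<d$. Cut each of the $m$ disjoint edges
$v_{2j-1}v_{2j}$ into $2^d$ equal pieces, splitting every cell that contains
the edge accordingly. This adds fewer than $m2^d$ vertices and increases no
diameter. The family is explicit, because the new weights are obtained by
redistributing the old ones along each cut edge.

\section{Main Result}

We use a calibration algorithm to solve the defining problem of $PPAD$. We
first recall that problem and what is conjectured about it.

\subsection{The End-of-Line problem}\label{sec:eol}

An instance of \EOL{} \cite{Pap94,DGP09} consists of Boolean circuits
$S,P:\{0,1\}^\ell\to\{0,1\}^\ell$. Let $n$ be their total number of gates, of
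fan-in at most two, counting inputs and outputs. There is an edge $u\to v$ when
$u\ne v$, $S(u)=v$ and $P(v)=u$. An \emph{end} is a vertex on exactly one edge.
The string $0$ is an end with an outgoing edge, and the task is to find another
end.

Babichenko, Papadimitriou and Rubinstein \cite{BPR16} conjectured that this
takes time $2^{n/\polylog n}$, which is the hypothesis of
Corollary~\ref{cor:intro}(c). The hypothesis of (b) is the stronger form
$2^{\Omega(n)}$, the direct analogue of the exponential time hypothesis for
circuit satisfiability. We read both as worst-case bounds that hold for all
large $n$. The two theorems below use neither hypothesis.

\subsection{Finding an end with a calibration algorithm}

\begin{algorithm}[t]
\caption{Solving \EOL{} with a forecaster $\A$}\label{alg}
\begin{algorithmic}
\STATE {\bf Input:} an instance of \EOL{}; a forecaster $\A$ with horizon $T$.
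\STATE Construct the test field $G$ of Theorem~\ref{thm:main}.
\FOR{$t=1,\dots,T$}
\STATE Let $p_t=\A(X_1,\dots,X_{t-1})$.
\STATE Set $X_t=e_i$, where $i$ maximizes $G_i(p_t)$.
\ENDFOR
\RETURN the end decoded from the forecast $p_t$ of smallest gap.
\end{algorithmic}
\end{algorithm}

\begin{Thm}\label{thm:main}
There is an integer $C$ such that the following hold for every instance of
\EOL{} with $n$ gates and every $k\ge1$.
\begin{enumerate}
\item[(i)] If $d\ge C(1+n/\log(k+1))$, there is a test field $G$ on $\T_{d,k}$
such that every $p$ with $\gap_G(p)\le(dk)^{-C}$ can be decoded into a
solution. Constructing $G$, evaluating $G(p)$ and decoding $p$ take time
polynomial in $d$, $k$ and the bit length of $p$.
\item[(ii)] If $d\ge C$ is odd and $n\le d^2/C$, the same holds on $\T'_{d,k}$,
with gap $N^{-C}$ and time polynomial in $N$ and the bit length of $p$.
\end{enumerate}
\end{Thm}

In Algorithm~\ref{alg} we have $\ip{G(p_t)}{X_t-p_t}=\gap_G(p_t)$. By
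\eqref{eq:dual}, some forecast has gap at most $C_T$. So if $\A$ attains the
stated gap as her rate, in time $\tau$, the algorithm solves the instance in
time $\poly(\tau,d,k)$ in case (i) and $\poly(\tau,N)$ in case (ii).

The matching upper bounds come from the usual fixed point forecaster.

\begin{Thm}\label{thm:upper}
On an explicit family, rate $\eta$ can be attained in $O(dN/\eta^2)$ rounds.
The total time is $\poly(N,1/\eta)$ with an oracle for $PPAD$. Without an
oracle, but given the list of cells, it is $\poly(F,1/\eta)$, where $F$ is the
number of faces.
\end{Thm}

\begin{proof}[Proof of Corollary~\ref{cor:intro}]
(a) If $PPAD=FP$, apply Theorem~\ref{thm:upper}. Conversely, apply
Theorem~\ref{thm:main}(i) with $k=1$ and $d=C(n+1)$. The field $G$ is then
affine on all of $\Delta_d$, so it is a test field on every triangulation, and
Algorithm~\ref{alg} runs in polynomial time.

(b) The upper bounds follow from Theorem~\ref{thm:upper} and $F\le2^dk^{d-1}$.
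Suppose a forecaster attains rate $(dk)^{-C}$ in time $\tau(d)$. Given an
instance with $n$ gates, run Algorithm~\ref{alg} in parallel for all
$d\le C(n+2)$ that satisfy the condition in (i), and stop at the first answer.
For each large $d$, this solves instances with
$n=\lfloor(d/C-1)\log(k+1)\rfloor$ gates in time $\poly(\tau(d),d,k)$. Hence
$\tau(d)\ge(k+1)^{\Omega(d)}$.

It remains to compare this with $N$, for which we have
\[
(k/d)^{d-1}\le N\le\min\big\{d^k,\ \big(e+ek/(d-1)\big)^{d-1}\big\}.
\]
If $k\ge d^{1+\Omega(1)}$, the left side gives $F\le\poly(N)$. If
$k\le d^{1+o(1)}$, the right side gives $\log N=o(d\log(k+1))$: use the first
term for $k\le\sqrt d$ and the second otherwise. At fixed precision,
$k=\Theta(d)$ and $N=2^{O(d)}$.

(c) The simplex contains $2^{\Omega(d)}$ points at pairwise distance above
$1/2$, for instance uniform distributions on random halves of the outcomes. So
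precision $1/4$ forces $N\ge2^{\Omega(d)}$. A set of $d$ vertices spans a cell
exactly when its centroid gives weight $1/d$ to each of them. The cells can
therefore be listed in time $N^{O(d)}\le N^{O(\log N)}$, and
Theorem~\ref{thm:upper} gives the upper bound. For the lower bound, take
$\T'_{d,k}$ with $d$ odd and $k=\lceil2d/\eps\rceil$. Then $N=2^{\Theta(d)}$,
and Theorem~\ref{thm:main}(ii) gives $\tau\ge2^{d^2/\polylog d}$.
\end{proof}

\section{Analysis}

We first prove the upper bounds. We then transform \EOL{} in three steps: into
paths in a lattice of low dimension, into a fixed point problem, and into a
system of equations built from functions of one variable.

\subsection{Calibration and points of small gap}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first show how to find a point of small gap for a given test field $G$. Let
$\Pi(p)$ be the Euclidean projection of $p+G(p)$ onto $\Delta_d$. For all
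$q\in\Delta_d$ we have $\ip{G(p)}{q-\Pi(p)}\le\ip{\Pi(p)-p}{q-\Pi(p)}$, so
\[
\gap_G(p)\le2\|\Pi(p)-p\|.
\]
The map $\Pi$ is computable in polynomial time, and by Cramer's rule its
Lipschitz constant is at most $2^{\poly(N)}$. For such maps, finding a point
that is moved by less than a given amount is in $PPAD$ \cite{Pap94,EY10}.

Alternatively, Brouwer's theorem gives a point of gap zero. To find one, solve
a linear program for each cell and each nonempty $I\subseteq[d]$. It asks for
$p$ in the cell, supported on $I$, with $G_i(p)\ge G_j(p)$ for all $i\in I$ and
all $j$. Since $F\ge2^d-1$, there are at most $F^2$ programs.

The forecaster runs online gradient ascent \cite{Zin03} on $g=(g_v)_{v\in V}$,
starting at $g^1=0$. We may assume that $1/\eta$ is an integer. In round $t$
she finds a point of gap at most $\eta/4$ for the field defined by $g^t$. She
rounds its weights, within the same cell, to multiples of $\eta/(12d)$ that sum
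to one. The weights change by at most $\eta/12$ in total, and the gap by at
most three times as much. The resulting forecast $p_t$ has gap at most
$\eta/2$. She then sets
\[
r^t_v=\omega_v(p_t)(X_t-p_t),\qquad
g^{t+1}=\clip_{[-1,1]}\big(g^t+\tfrac\eta4r^t\big),
\]
coordinate by coordinate. These numbers have a common denominator of polynomial
bit length. Since $\|r^t\|_2^2\le2$, every $g$ with entries in $[-1,1]$
satisfies
\[
\|g^{t+1}-g\|_2^2\le\|g^t-g\|_2^2+\tfrac\eta2\ip{g^t-g}{r^t}+\tfrac{\eta^2}8 .
\]
Summing over $t$ and using $\ip{g^t}{r^t}\le\eta/2$, we get
\[
\sum_t\ip{g}{r^t}\le\frac{\eta T}2+\frac{2dN}\eta+\frac{\eta T}4.
\]
By \eqref{eq:dual}, $C_T\le\eta$ for $T=8dN/\eta^2$.
\end{proof}

\subsection{Paths in a lattice}

Fix a word length $b\ge2$. Let $B=2^b$ and $D=2\lceil\ell/b\rceil+1$. Cut each
string in $\{0,1\}^\ell$ into words of at most $b$ bits, and view it as a
vector of integers below $B$. The \emph{staircase} from $u$ to $v$ moves the
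first coordinate from $u_1$ to $v_1$ in unit steps, then the second, and so on.
Much as in \cite{Rub16}, we replace each edge $u\to v$ by the route
\[
(u,u,0)\rightsquigarrow(u,v,0)\to(u,v,1)\rightsquigarrow(v,v,1)\to(v,v,0),
\]
where $\rightsquigarrow$ is a staircase. Let $\Gamma$ be the union of the
routes. For $z\in\{0,\dots,B\}^D$, let $a^+(z)$ and $a^-(z)$ be the signed unit
vectors that lead from $z$ to its successor and its predecessor in $\Gamma$.
Each is $0$ if that neighbor does not exist.

\begin{Lem}\label{lem:lattice}
The vectors $a^\pm(z)$ are well defined, and are distinct when $z\in\Gamma$.
The ends of $\Gamma$ are the points $(u,u,0)$ with $u$ an end of the instance,
and $a^-(0)=0\ne a^+(0)$. A circuit with $O(n+b)$ gates computes, from the
binary digits of $z$, the indicators of $z\in\Gamma$ and of $a^\pm(z)=e$ for
each signed unit vector $e$.
\end{Lem}

\begin{proof}
A point $(u,x,0)$ can lie only on the route leaving $u$ or, if $x=u$, at the
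finish of the route entering $u$. A point $(x,v,1)$ can lie only on the route
entering $v$. So the routes are simple paths that meet only at their endpoints,
and $\Gamma$ is a subdivision of the original graph without its isolated
vertices. Each route has at least four steps, so $\Gamma$ has no cycle of
length two. This proves all but the last claim.

On input $(u,x,0)$, the circuit checks that $u$ encodes a string and computes
$v=S(u)$. With a constant number of copies of $S$ and $P$, it tests whether $u$
has an outgoing and an incoming edge. The point $x$ is on the staircase from
$u$ to $v$ exactly when, for some $j$, it agrees with $v$ before coordinate
$j$, agrees with $u$ after it, and has $x_j$ between $u_j$ and $v_j$. The next
step is in the first coordinate where $x$ differs from $v$, and the previous
step is in the last coordinate where it differs from $u$. When $x=v$ or $x=u$,
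the corresponding step, if present, changes the final coordinate. All of this
takes $O(D)$ comparisons of words and their prefix and suffix conjunctions,
which is $O(Db)=O(n+b)$ gates. Inputs $(x,v,1)$ are treated symmetrically, and
no other point is on $\Gamma$.
\end{proof}

\subsection{Ends of paths and fixed points}

We now define a map whose approximate fixed points lie at the ends of $\Gamma$,
in the spirit of \cite{HPV89}. The map has to round its argument to the
lattice, and rounding is discontinuous. The usual remedy is to average many
shifted roundings \cite{DGP09,CDT09}. Each rounding costs a copy of the
circuit, so we use only two.

Let $h=1/64$. The domain consists of the pairs $y\in[0,B]^D$ and
$\lambda\in[-8h,8h]$. Let $\alpha_1=3/8$ and $\alpha_2=5/8$. For $c=1,2$,
define a rounding $z^c$ and its \emph{margin} $\mu_c$ by
\[
z^c_j=\lfloor y_j+\alpha_c\rfloor,\qquad \mu_c=\min_j\dist(y_j+\alpha_c,\Z).
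\]
Let $\theta(x)=2(x-2h)_+-(x-4h)_+$. Then $\theta(x)=0$ for $x\le2h$,
$\theta(x)=x$ for $x\ge4h$, and $|\theta(x)-x_+|\le2h$ everywhere. For
$z\in\{z^1,z^2\}$ put
\begin{align}
\sigma_z&=\lambda+\theta(\ip{a^+(z)}{y-z})-\theta(\ip{a^-(z)}{y-z}),
\label{eq:sigma}\\
f(z)&=z+(\sigma_z)_+\,a^+(z)+(-\sigma_z)_+\,a^-(z).\label{eq:f}
\end{align}
Informally, $f(z)$ is the result of sliding $y$ a distance $\lambda$ along the
path through $z$. We have $\|y-z\|_\infty\le5/8$, so $|\sigma_z|\le3/4$ and
$f(z)\in[0,B]^D$. Next, let
\begin{equation}\label{eq:kappa}
\begin{split}
\kappa_c=\Big(\mathbf 1[z^c\in\Gamma]
&-\frac1h\sum_j\big(2h-\dist(y_j+\alpha_c,\Z)\big)_+\\
&-\frac1h\sum_j\big(|f_j(z^c)-y_j|-h\big)_+\Big)_+ .
\end{split}
\end{equation}
We will use two consequences of this formula:
\begin{align}
\kappa_c>0\ &\Longrightarrow\ z^c\in\Gamma,\ \ \mu_c>h,\ \
\|f(z^c)-y\|_\infty<2h;\label{eq:on}\\
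\kappa_c=1\ &\Longleftarrow\ z^c\in\Gamma,\ \ \mu_c\ge2h,\ \
\|f(z^c)-y\|_\infty\le h.\label{eq:full}
\end{align}
With $\kappa=\max\{\kappa_1,\kappa_2\}$, the map sends $(y,\lambda)$ to
\begin{equation}\label{eq:map}
\begin{split}
y'_j&=\max_{c=1,2}\ \min\big\{f_j(z^c),\ 4B\kappa_c,\ B(\lambda+8h)/h\big\},\\
\lambda'&=\clip_{[-8h,8h]}(\lambda+\kappa-1/2).
\end{split}
\end{equation}

\begin{Lem}\label{lem:fixed}
Let $\delta_0=h^2/(2B)$. If
$\|(y',\lambda')-(y,\lambda)\|_\infty\le\delta_0$, then $z^1$ or $z^2$ is an
end of $\Gamma$ other than $0$.
\end{Lem}

\begin{proof}
Note that $\kappa=1$ gives $\lambda'=8h$, and $\kappa<1/4$ gives
$\lambda'=-8h$.

\paragraph{Step 1: $\kappa\ge1/4$.}
Otherwise $\lambda\le-8h+\delta_0$. Then $y'_j\le h/2$, and so $y_j\le h$, for
every $j$. It follows that $z^1=0$, $\mu_1\ge2h$ and $\sigma_0=\lambda<0$. As
$a^-(0)=0$, we get $f(0)=0$. Now \eqref{eq:full} gives $\kappa_1=1$, a
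contradiction.

Fix $c$ with $\kappa_c\ge1/4$. Write $z=z^c$ and $f=f(z)$, and let $\tilde z$
be the other rounding. By \eqref{eq:on}, $z\in\Gamma$ and
$\|f-y\|_\infty<2h$.

\paragraph{Step 2: $\tilde z\in\Gamma$, $f(\tilde z)=f$, and one of the margins
is at least $2h$.}
The points $f$ and $z$ agree outside a single coordinate $j$. For $i\ne j$ we
thus have $|y_i-z_i|<2h$, so $\tilde z_i=z_i$ and both $y_i+\alpha_1$ and
$y_i+\alpha_2$ are at least $22h$ away from $\Z$. Since
$\alpha_2-\alpha_1=1/4$, one of $y_j+\alpha_1$ and $y_j+\alpha_2$ is at least
$1/8$ away from $\Z$. This gives the claim about margins.

The other claims are trivial if $\tilde z=z$. If not, $y_j$ lies between $z_j$
and $\tilde z_j$, at distance at least $3/8$ from each. So $f$ is interior to
the segment from $z$ to $\tilde z$, and $a=\tilde z-z$ is one of $a^\pm(z)$. In
particular $\tilde z\in\Gamma$. Reversing $\Gamma$ and negating $\lambda$
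leaves \eqref{eq:f} unchanged, so we may assume that
$a=a^+(z)=-a^-(\tilde z)$. Let $\beta=\ip{a}{y-z}\in[3/8,5/8]$.

The vector $a^-(z)$ is $0$, $-a$, or along another axis, so its term in
\eqref{eq:sigma} vanishes and $\sigma_z=\lambda+\beta>0$. Likewise
$a^+(\tilde z)$ is $0$, $a$, or along another axis, so
$\sigma_{\tilde z}=\lambda-(1-\beta)<0$. Hence $f(z)$ and $f(\tilde z)$ both
equal $z+(\beta+\lambda)a$.

\paragraph{Step 3: $z$ is an end other than $0$.}
Suppose not. We claim that
\begin{equation}\label{eq:cases}
|\lambda|\le4h,\qquad\text{or else}\qquad\lambda<0\ \text{ and }\ f=0 .
\end{equation}
If $f=z$, both $\theta$ terms in \eqref{eq:sigma} vanish and
$\sigma_z=\lambda$. Then either $\lambda=0$, or $z$ has no neighbor in the
direction given by the sign of $\lambda$. In the second case $z$ is an end, so
$z=0$ and $\lambda<0$.

If $f\ne z$, assume by the same symmetry as before that
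$f=z+\sigma_za^+(z)$ with $\sigma_z>0$. Then $\ip{a^+(z)}{y-z}$ is within $2h$
of $\sigma_z$. Also $\ip{a^-(z)}{y-z}\le2h$, because
$\ip{a^-(z)}{a^+(z)}\le0$. Thus
$|\lambda|=|\sigma_z-\theta(\ip{a^+(z)}{y-z})|\le4h$, which proves
\eqref{eq:cases}.

In both cases of \eqref{eq:cases}, the minimum in \eqref{eq:map} for the
rounding $c$ equals $f_j$. By Step 2 the other minimum is at most $f_j$. So
$y'=f$ and $\|f-y\|_\infty\le\delta_0\le h$. Applying \eqref{eq:full} to the
rounding with margin at least $2h$ gives $\kappa=1$, and so $\lambda'=8h$. This
is impossible, since $\lambda\le4h$.
\end{proof}

\subsection{Additive systems}

An \emph{additive system of resolution $L$} is a map $\Phi:[0,1]^m\to\R^m$ of
the form
\[
\Phi_i(x)=\sum_{j=1}^m\varphi_{ij}(x_j),
\]
where each $\varphi_{ij}$ is affine on every interval $[l/L,(l+1)/L]$. A
\emph{$\delta$-solution} is a point $x$ with $|x_i-\clip(\Phi_i(x))|\le\delta$
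for all $i$. The next lemma makes each variable do the work of about $\log L$
gates.

\begin{Lem}\label{lem:additive}
There is a constant $C_1$ with the following property. Given an instance of
\EOL{} with $n$ gates and a power of two $L\ge1$, one can construct in time
$\poly(n,L)$ an additive system of resolution $L$, and an integer
$M\le(2mL)^{C_1}$, such that
\[
m\le C_1\big(1+n/\log(2L)\big),\qquad|\varphi_{ij}|\le M,
\]
and every $(1/M)$-solution can be decoded in polynomial time into a solution of
the instance.
\end{Lem}

\begin{proof}
First suppose $L\ge256$. Use the constructions above with $B=L/64$, so that
$b=\log L-6$ and $D=O(1+n/b)$. We let each variable range over an interval of
its own, to be rescaled to $[0,1]$ afterwards. Call a function of a single
variable a \emph{reading} if it has the permitted form. Affine functions are
always readings. For a variable with range $[0,B]$, so is every continuous
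function that is affine between consecutive multiples of $h$. The equation of a
variable sets it to a sum of readings, clipped to its range. The first
variables are $y_1,\dots,y_D$ and $\lambda$.

\paragraph{The circuits.}
For each $c\in\{1,2\}$ we simulate the circuit of Lemma~\ref{lem:lattice} on
$z^c$. Every wire gets a reading with values in $[0,1]$. An input wire carries
a digit of some $z^c_j$, which is a step function of $y_j$. Interpolate it
linearly within distance $h$ of its jumps. This gives a reading that is exact
whenever $\mu_c\ge h$.

List the remaining gates in topological order, and cut the list into blocks of
at most $\lfloor b/2\rfloor$ gates. At most $b$ wires enter a block from
outside; number them from $0$. Give the block one variable $W\in[0,B]$, with the
equation
\[
W=\clip_{[0,B]}\Big(\sum_i2^i\cdot(\text{reading of entering wire }i)\Big).
\]
The value of each gate in the block is a function of the integer that encodes
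the entering wires. Extend this function to a reading of $W$ that is constant
within distance $1/4$ of every integer.

This uses $O(1+n/b)$ variables. If $\mu_c\ge h$ and the block equations hold to
within $1/4$, then induction over the blocks shows that the reading of every
wire in copy $c$ is exact.

\paragraph{The arithmetic.}
Let $I^\pm_e$ be the indicator of $a^\pm(z)=e$, where $e$ ranges over the $2D$
signed unit vectors. We can rewrite \eqref{eq:sigma} and \eqref{eq:f} without
products, using
\begin{align*}
\theta(\ip{a^\pm(z)}{y-z})&=\sum_e\min\{I^\pm_e,\theta(\ip{e}{y-z})\},\\
f(z)&=z+\sum_e\big(\min\{I^+_e,(\sigma_z)_+\}
+\min\{I^-_e,(-\sigma_z)_+\}\big)e .
\end{align*}
Replace the indicators and the digits of $z$ by their readings. The terms
$(2h-\dist(y_j+\alpha_c,\Z))_+$ in \eqref{eq:kappa} are readings already.
Minima, maxima and absolute values are affine combinations of their arguments
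and positive parts. So $y'$ and $\lambda+\kappa-1/2$ are computed from readings
by a constant number of layers of affine maps and positive parts. There are
$O(D)$ positive parts in all.

Choose $R=\poly(D,B)$ that bounds all coefficients and intermediate values.
Give each positive part a variable with range $[0,R]$, whose equation clips its
argument. Finally, take the computed values of $y'_j$ and $\lambda+\kappa-1/2$,
clipped, as the equations of $y_j$ and $\lambda$. Altogether $m=O(1+n/b)$.

\paragraph{Correctness.}
Consider a $\delta$-solution of the rescaled system, with $B\delta\le1/4$.
Suppose the arithmetic were carried out exactly from the readings at this
point. A copy with $\mu_c\ge h$ has exact readings and contributes the correct
values. A copy with $\mu_c<h$ yields $\kappa_c=0$ whatever its wires read. Its
minima in \eqref{eq:map} are then at most $0$, their true values are $0$, and
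the final clipping removes the difference. So exact arithmetic gives
$(y',\lambda')$.

The actual variables err by at most $R\delta$ in each equation, and there are a
constant number of layers. Hence
$\|(y',\lambda')-(y,\lambda)\|_\infty\le\poly(D,B)\,\delta$. For $\delta=1/M$
with a suitable $M=\poly(D,B)$, Lemmas~\ref{lem:fixed} and~\ref{lem:lattice}
show that $z^1$ or $z^2$ gives a solution. We can check which one does.

\paragraph{Small $L$.}
For $L<256$ it is enough to give a system of resolution $1$ with $O(n)$
variables. Take the system of resolution $256$, and add variables with the
equations $x_{jl}=\clip(256x_j-l)$ for $0\le l<256$. Replace each reading
$\varphi(x_j)$ by
\[
\varphi(0)+\sum_l\big(\varphi(\tfrac{l+1}{256})
-\varphi(\tfrac l{256})\big)x_{jl}.
\]
A $\delta$-solution of the new system gives a $(1+512mM)\delta$-solution of the
old one, so it suffices to increase $M$ polynomially.
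\end{proof}

\section{Proof (of Theorem~\ref{thm:main})}

It remains to express an additive system as a test field. The construction rests
on the following ideas.
\begin{itemize}
\item A strong linear field can hold the even partial sums $s_{2j}$ close to
equally spaced positions. Each odd partial sum is confined between two of them,
and serves as a variable.
\item When $k=O(d)$, a variable sweeps across only $O(1)$ points of the grid
$\frac1k\Z$. This seems to allow only constant resolution.
\item However, by \eqref{eq:cuts}, a test field may also bend where a variable
differs from \emph{any} even partial sum by a multiple of $1/k$. With a
suitable spacing, these shifted grids interleave and give resolution of order
$k$.
\end{itemize}

Let $L$ be the largest power of two not exceeding $k$, so that $2L\ge k+1$.
Take the system $\Phi$ of Lemma~\ref{lem:additive}, with a dummy variable added
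if needed to make $m$ odd. If $C$ is large enough, the assumption in (i) gives
$d\ge2m+1$. Set $w=L/(km)$, and define
\[
x_j(p)=\clip\big(s_{2j-1}(p)/w-(j-1)\big),\qquad
\xi(p)=\max_{1\le j\le m}|s_{2j}(p)-jw| .
\]

\begin{Lem}\label{lem:ramp}
For $1\le j\le m$ and $0\le l\le L$ there is a function
$\rho_{jl}:\Delta_d\to[0,2]$, affine on each cell of $\T_{d,k}$, such that
\begin{equation}\label{eq:ramp}
\big|\rho_{jl}(p)-\big(s_{2j-1}(p)-(j-1+l/L)w\big)_+\big|\le\xi(p).
\end{equation}
\end{Lem}

We derive the theorem first.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) As a function of $s_{2j-1}$, each of $\varphi_{ij}(x_j(p))$ and $x_j(p)$ is
piecewise linear. It bends only at the points $(j-1+l/L)w$, is constant before
the first of them, and has slopes at most $2ML/w$ in absolute value. Hence, for
$x=x(p)$,
\[
\Phi_i(x)-x_i=c_i+\sum_{j,l}c_{ijl}\big(s_{2j-1}-(j-1+l/L)w\big)_+,
\]
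with $|c_i|\le mM$ and $|c_{ijl}|\le8ML/w$. Let
$U_i=c_i+\sum_{j,l}c_{ijl}\rho_{jl}$ and $A=16mML^2/w$. Then $U_i$ is affine on
each cell and $|U_i|\le3A$. By \eqref{eq:ramp},
\begin{equation}\label{eq:U}
|U_i(p)-(\Phi_i(x)-x_i)|\le A\,\xi(p).
\end{equation}

Set
\[
\delta=\frac1M,\qquad\xi_0=\frac{\delta w}{2A},\qquad
\Lambda=\frac{1+3mA}{\xi_0^2},\qquad\gamma=\frac{\delta^2w}4 .
\]
Define $H(p)\in\R^d$ by requiring, for all $q\in\R^d$, that
\[
\ip{H(p)}{q}=\sum_{j=1}^mU_j(p)\,s_{2j-1}(q)
+\Lambda\sum_{j=1}^m\big(jw-s_{2j}(p)\big)s_{2j}(q).
\]
The entries of $H$ are at most $Z=m(3A+\Lambda)$ in absolute value, so $G=H/Z$
is a test field. All parameters and their inverses are bounded by polynomials
in $dk$, so $\gamma/Z\ge(dk)^{-C}$ for large $C$. Suppose
$\gap_G(p)\le\gamma/Z$, that is,
\begin{equation}\label{eq:vi}
\ip{H(p)}{q-p}\le\gamma\qquad\text{for all }q\in\Delta_d .
\end{equation}
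We show that $x=x(p)$ is a $\delta$-solution of $\Phi$.

Since $mw\le1$ and $d>2m$, some $q\in\Delta_d$ has $s_{2j}(q)=jw$ for all
$j\le m$. For this $q$, \eqref{eq:vi} gives $\Lambda\xi(p)^2-3mA\le\gamma\le1$.
Thus $\xi(p)\le\xi_0\le\delta w/2$, and the error in \eqref{eq:U} is at most
$\delta/2$.

Suppose that $\clip(\Phi_j(x))>x_j+\delta$ for some $j$. Then
$\Phi_j(x)-x_j>\delta$, so $U_j(p)>\delta/2$. Also $x_j<1-\delta$, so
$s_{2j-1}<(j-\delta)w$ and
\[
p_{2j}=s_{2j}-s_{2j-1}>\delta w-\xi_0\ge\delta w/2 .
\]
Let $q$ be obtained from $p$ by moving all the mass of outcome $2j$ to outcome
$2j-1$. This changes only the partial sum $s_{2j-1}$. Therefore
$\ip{H(p)}{q-p}=U_j(p)\,p_{2j}>\gamma$, contradicting \eqref{eq:vi}.

If instead $\clip(\Phi_j(x))<x_j-\delta$, then in the same way
$U_j(p)<-\delta/2$ and $p_{2j-1}>\delta w/2$. Moving the mass of outcome $2j-1$
to outcome $2j$ again contradicts \eqref{eq:vi}.

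So $x$ is a $\delta$-solution, and Lemma~\ref{lem:additive} decodes it. The
functions $\rho_{jl}$ are given by a formula below, and $n\le d\log(k+1)$, so
the time bounds hold.

(ii) Now take $L=2^d$, $m=(d-1)/2$ and $w=1/(2km)$. If $d\ge C$ and
$n\le d^2/C$ with $C$ large, the system of Lemma~\ref{lem:additive} has at most
$m$ variables, and we pad it to exactly $m$. Consider the functions
\begin{equation}\label{eq:corner}
\Big(p_{2j-1}-\frac lL(p_{2j-1}+p_{2j})\Big)_+
=\Big(s_{2j-1}-\Big(1-\frac lL\Big)s_{2j-2}-\frac lL\,s_{2j}\Big)_+ .
\end{equation}
In the corner $\{s_{2m}\le1/k\}$, the barycentric coordinate of $v_i$ is
$kp_i$. A cell of $\T'_{d,k}$ in the corner therefore confines each ratio
$p_{2j-1}/(p_{2j-1}+p_{2j})$ between consecutive multiples of $1/L$, and
\eqref{eq:corner} is affine on it.

Let $\rho_{jl}$ be affine on each cell of $\T'_{d,k}$ and agree with
\eqref{eq:corner} at every vertex. It takes values in $[0,1]$ and equals
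\eqref{eq:corner} throughout the corner. If $\xi(p)\le1/(2k)$, then $p$ is in
the corner, and the right side of \eqref{eq:corner} shows that \eqref{eq:ramp}
holds.

The proof of (i) applied \eqref{eq:ramp} only at a point with
$\xi(p)\le\xi_0$, and here $\xi_0\le w\le1/(2k)$. So that proof goes through
with the new $\rho_{jl}$. All parameters are now polynomial in $2^d$ and $k$,
and hence in $N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ramp}]
Since $L$ is a power of two and $m$ is odd, there are integers $i$ and $r$,
with $0\le i<m$, such that $(j-1)L+l=iL+rm$. Dividing by $km$ gives
\[
(j-1+l/L)w=iw+r/k .
\]
Let $\rho_{jl}=(s_{2j-1}-s_{2i}-r/k)_+$. It bends only on one of the
hyperplanes \eqref{eq:cuts}, so it is affine on each cell. The bound
$|s_{2i}-iw|\le\xi(p)$ gives \eqref{eq:ramp}. As $\xi\le1$, it also gives
$\rho_{jl}\le2$.
\end{proof}

\section{Discussion and Open Problems}

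Under the stated hypotheses, weak calibration has a computational cost that the
number of rounds does not explain. The cost comes from having to commit to a
single forecast. A forecaster who may announce a distribution over forecasts
only needs a distribution under which $\ip{G(p)}{q-p}$ is small on average for
every $q$, and one can be found in polynomial time (see \cite{FP26}). Three
questions are left unanswered.
\begin{itemize}
\item At fixed precision we have treated the standard triangulation and one
refinement of it. Is there some other triangulation at that precision on which
rate $\eta$ can be attained in time $2^{O(d)}\poly(1/\eta)$?
\item The bound $d^{\Omega(d)}$ is for rates that are inverse polynomial in
$d$. If the precision and the rate are both fixed, does time $2^{O(d)}$ suffice
on the standard triangulation?
\item Can time $\poly(N,1/\eta)$ be ruled out on the standard triangulation, at
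fixed precision, using only the conjecture of \cite{BPR16}?
\end{itemize}

\end{document}
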